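# A Direct Proof of Well-Posedness for History-Dependent Sweeping Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Godoy, Torres-Valdebenito and Vilches on existence and uniqueness for prox-regular sweeping processes with a history-dependent perturbation. A single variational inequality, whose test points range over the whole space, gives the convergence of the catching-up scheme, identifies its limit and proves uniqueness. No fixed-point theorem, weak compactness argument or earlier existence result for sweeping processes is needed. The a priori bounds in the original statement are false in general. We prove their corrected form and determine exactly for which parameters the original form holds. The same argument gives existence in the state-dependent case.

## 1 Introduction

A sweeping process describes a point that is kept inside a moving set by a reaction normal to that set. Moreau [15] solved the problem for convex sets by successive projections, a method known as the catching-up algorithm. For the extension to uniformly prox-regular sets and to perturbed dynamics, see [4, 9, 18].

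Perturbations with memory came later. Edmond [8] treated Lipschitz perturbations with delay, and Volterra integral terms were studied in [3, 6, 13, 19]. Godoy, Torres-Valdebenito and Vilches [12, Theorem 4.1] proved well-posedness for a general history-dependent operator. Their proof starts from the theorem of Edmond and Thibault [9] on sweeping processes with a prescribed integrable forcing. It truncates the perturbation, estimates the solution map with a quadratic Gronwall lemma, applies a fixed-point theorem, and removes the truncation with an integro-differential Gronwall lemma from [19].

Here we prove the theorem from scratch. The only result we import about prox-regular sets is that nearby points have a nearest point in the set. Writing $F(x)$ for the whole perturbation, we work with the inequality

$$
\langle F(x)(t)-\dot x(t),\,z-x(t)\rangle\le m(t)\big(d_{C(t)}(z)+\|z-x(t)\|^2+\delta\big)\quad\text{for all }z\in\mathcal H. \tag{1}
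$$

Solutions satisfy it with $\delta=0$, and catching-up approximations satisfy it with $\delta$ small. Since $z$ need not belong to $C(t)$, we can use it in two ways. Taking for $z$ the value of a second trajectory gives the Cauchy property and uniqueness together. Taking $z$ constant turns the velocity term into an exact derivative, so uniform convergence is enough to pass to the limit.

The ingredients have precedents. The scheme and the idea of a Cauchy estimate go back to Moreau [15]; see [10] for a recent prox-regular treatment. Freezing the past on each subinterval is a classical device, used for sweeping processes in [3, 8]. Replacing the constraint by the distance function underlies Thibault's reduction [18]. Constant test points come from Bénilan's integral solutions [2] and from evolution variational inequalities [1]. Integral formulations of prox-regular sweeping processes appear in [14] and [11]. The latter, which is the closest to our limit passage, treats trajectories of bounded variation and tests against continuous selections of $C$, which requires a selection-extension property. Our contribution is to arrange the whole proof around (1), which needs no selections and no convergence of velocities.

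One point in the statement of [12, Theorem 4.1] must be corrected: a factor of time is missing in the exponent of its a priori bound. Theorem 4.1 below restores this factor and keeps all the hypotheses unchanged. Proposition 4.1 gives a counterexample to the printed bound and proves that bound for all parameters for which it is true.

Sections 2 and 3 contain the background and the hypotheses. Section 4 proves the main theorem, and Section 5 adapts the proof to state-dependent sets.

## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, not necessarily separable, with closed unit ball $\mathbb B$, and $I=[0,T]$ with $T>0$. We write $d_S$ for the distance to a set $S$ and $\operatorname{Haus}(S,S')=\sup_{z\in\mathcal H}|d_S(z)-d_{S'}(z)|$ for the Hausdorff distance. For $x\in C(I;\mathcal H)$, put $\|x\|_t:=\max_{0\le s\le t}\|x(s)\|$.

### 2.1 Variational Analysis Tools

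Let $S\subset\mathcal H$ be nonempty and closed. For $p\in S$, the *proximal normal cone* $N_S(p)$ consists of the vectors $\zeta$ such that, for some $\sigma\geq 0$,

$$
\langle\zeta,c-p\rangle\le\sigma\|c-p\|^2\quad\text{for all }c\in S .
$$

It is empty for $p\notin S$. If $p$ is a nearest point to $a$ in $S$, then expanding $\|a-p\|^2\le\|a-c\|^2$ shows that $a-p\in N_S(p)$.

The set $S$ is *$\rho$-uniformly prox-regular* if one can always take $\sigma=\|\zeta\|/(2\rho)$. This is the definition in [12] with the squares expanded. We use the following standard fact [7, 17].

**Proposition 2.1.** *If $S$ is $\rho$-uniformly prox-regular and $d_S(a)<\rho$, then $a$ has a nearest point in $S$.*

The next inequality is also known (see [4]).

**Lemma 2.1.** *If $S$ is $\rho$-uniformly prox-regular and $\zeta\in N_S(p)$, then*

$$
\langle\zeta,z-p\rangle\le\|\zeta\|\Big(d_S(z)+\frac2\rho\|z-p\|^2\Big)\quad\text{for all }z\in\mathcal H .
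$$

*Proof.* For $c\in S$, splitting $z-p=(z-c)+(c-p)$ gives

$$
\langle\zeta,z-p\rangle\le\|\zeta\|\Big(\|z-c\|+\frac1{2\rho}\big(\|z-c\|+\|z-p\|\big)^2\Big).
$$

Let $\|z-c\|$ tend to $d_S(z)$, which is at most $\|z-p\|$. ∎

### 2.2 Real Analysis Tools

Measurable means strongly measurable, and absolutely continuous maps are primitives of Bochner integrable maps. We need three classical facts (see, e.g., the appendix of [5]).

- **(a)** If $q\in L^1(I)$ and $\|x(t)-x(s)\|\le\int_s^tq$ whenever $s\le t$, then $x$ is absolutely continuous and $\|\dot x\|\le q$ a.e.
- **(b)** Almost every point of $I$ is a Lebesgue point of a given integrable map.
- **(c)** (Gronwall) If $u$ is continuous, $k\ge0$ is integrable, $c$ is a constant and $u(t)\le c+\int_0^tku$ on $I$, then $u(T)\le c\exp\int_0^Tk$.

## 3 Technical assumptions

The hypotheses are those of [12].

**$(\mathcal H^f)$** The map $f\colon I\times\mathcal H\to\mathcal H$ is measurable in $t$, and $\|f(t,x)\|\le\alpha(t)\|x\|+\beta(t)$ with $\alpha,\beta\ge0$ integrable. For each $M>0$, the maps $f(t,\cdot)$ are Lipschitz on $M\mathbb B$ with a common constant $\kappa_f^M$.

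**$(\mathcal H^{\mathcal R})$** For some $\kappa\ge0$, the operator $\mathcal R\colon C(I;\mathcal H)\to C(I;\mathcal H)$ satisfies

$$
\|\mathcal R(x)(t)-\mathcal R(y)(t)\|\le\kappa\int_0^t\|x(s)-y(s)\|\,ds\quad\text{for all }x,y,t .
$$

**$(\mathcal H^C)$** The sets $C(t)$, $t\in I$, are nonempty, closed and $\rho$-uniformly prox-regular for a fixed $\rho>0$. They satisfy $\operatorname{Haus}(C(t),C(s))\le|v(t)-v(s)|$ with $v\colon I\to\mathbb R$ absolutely continuous.

**$(\mathcal H^C_x)$** The sets $C(t,x)$, $(t,x)\in I\times\mathcal H$, are nonempty, closed and $\rho$-uniformly prox-regular for a fixed $\rho>0$. They satisfy

$$
\operatorname{Haus}(C(t,x),C(s,y))\le|v(t)-v(s)|+L\|x-y\|
$$

with $v$ absolutely continuous and $0\le L<1$. For each $t$ and all bounded $A,B\subset\mathcal H$, the set $C(t,A)\cap B$ is relatively compact.

For $x\in C(I;\mathcal H)$, set $F(x)(t):=f(t,x(t))+\mathcal R(x)(t)$. Approximating $x$ uniformly by step functions shows that $F(x)$ is measurable. With $\ell_M:=\kappa_f^M+\kappa T$, the first two hypotheses give

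$$
\|F(x)(t)\|\le\alpha(t)\|x(t)\|+\beta(t)+\|\mathcal R(0)(t)\|+\kappa\int_0^t\|x(s)\|\,ds, \tag{2}
$$

$$
\|F(x)(t)-F(y)(t)\|\le\ell_M\|x-y\|_t\quad\text{if }\|x\|_T,\|y\|_T\le M. \tag{3}
$$

In particular, $F(x)$ is integrable.

## 4 History-Dependent Sweeping Processes

We study the problem

$$
\dot x(t)\in-N_{C(t)}(x(t))+f(t,x(t))+\mathcal R(x)(t)\quad\text{for a.e. }t\in I,\qquad x(0)=x_0. \tag{4}
$$

Put $\varepsilon(t):=|\dot v(t)|+2\beta(t)+2\|\mathcal R(0)(t)\|$ and $\gamma(t):=2\alpha(t)+2\kappa t$, and define

$$
\begin{aligned}
r(t)&:=\|x_0\|\exp\Big(\int_0^t\gamma\Big)+\int_0^t\varepsilon(s)\exp\Big(\int_s^t\gamma\Big)ds,\\
q(t)&:=\varepsilon(t)+2\alpha(t)r(t)+2\kappa\int_0^tr(s)\,ds .
\end{aligned} \tag{5}
$$

**Theorem 4.1.** *Under $(\mathcal H^C)$, $(\mathcal H^f)$ and $(\mathcal H^{\mathcal R})$, problem (4) has exactly one absolutely continuous solution $x$ for each $x_0\in C(0)$. It satisfies $\|x(t)\|\le r(t)$ for all $t\in I$ and $\|\dot x(t)\|\le q(t)$ for a.e. $t\in I$.*

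*Proof.* By an *arc* we mean an absolutely continuous map $x\colon I\to\mathcal H$ with $x(0)=x_0$. Call it *admissible* if $\|\dot x\|\le q$ a.e. Set

$$
b(t):=\alpha(t)r(t)+\beta(t)+\|\mathcal R(0)(t)\|+\kappa\int_0^tr(s)\,ds,\qquad\text{so that}\quad q=|\dot v|+2b .
$$

Since $r$ is nondecreasing, $\int_0^tr\le t\,r(t)$, and hence $q\le\varepsilon+\gamma r=\dot r$. Together with (2), this shows that every admissible arc satisfies

$$
\|x(t)\|\le r(t)\quad\text{and}\quad\|F(x)(t)\|\le b(t). \tag{6}
$$

Given $\delta\ge0$ and an integrable $m\ge0$, call an arc $x$ a *$(\delta,m)$-solution* if (1) holds for a.e. $t$ and $d_{C(t)}(x(t))\le2\delta$ for all $t$. This property is preserved when $\delta$ or $m$ is increased.

**Claim 1.** *If $x,y$ are $(\delta,m)$-solutions with $\|x\|_T,\|y\|_T\le M$, then*

$$
\|x-y\|_T^2\le12\,\delta\,\|m\|_{L^1}\exp\big(2\ell_MT+4\|m\|_{L^1}\big).
$$

*Proof of Claim 1.* Take $z=y(t)$ in (1) for $x$, take $z=x(t)$ in (1) for $y$, and add. Almost everywhere,

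$$
\tfrac12\tfrac{d}{dt}\|x-y\|^2\le\langle F(x)-F(y),x-y\rangle+2m\big(\|x-y\|^2+3\delta\big).
$$

Use (3), integrate, and take the maximum over $[0,t]$ to get

$$
\|x-y\|_t^2\le12\,\delta\,\|m\|_{L^1}+\int_0^t\big(2\ell_M+4m(s)\big)\|x-y\|_s^2\,ds .
$$

Gronwall's inequality gives the claim. □

Now fix $\ell:=\ell_{r(T)+1}$, $m:=\ell+(2+4/\rho)q$ and $\delta_n:=\frac1n\int_0^Tq$.

**Claim 2.** *If $\delta_n<\min\{1,\rho\}$, there is an admissible $(\delta_n,m)$-solution $x_n$.*

*Proof of Claim 2.* We write $\delta,x$ for $\delta_n,x_n$. Choose $0=t_0<\dots<t_n=T$ such that $q$ has integral $\delta$ over each subinterval, and start from $x(0)=x_0$.

Suppose that $x$ has been defined on $[0,t_k]$, with $\|\dot x\|\le q$ and $x(t_k)\in C(t_k)$. The stopped arc $y(t):=x(\min\{t,t_k\})$ is admissible, so $\|F(y)\|\le b$ by (6). Put

$$
J:=[t_k,t_{k+1}],\qquad S:=C(t_{k+1}),\qquad a:=x(t_k)+\int_JF(y).
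$$

Then

$$
d_S(a)\le\int_J(|\dot v|+b)=\int_J(q-b)\le\delta<\rho . \tag{7}
$$

Let $p$ be a nearest point to $a$ in $S$. By (7), we can write $a-p=\xi\int_J(q-b)$ with $\xi\in N_S(p)\cap\mathbb B$, taking $\xi=0$ if $a=p$. Extend $x$ to $J$ by

$$
\dot x=F(y)-(q-b)\,\xi .
$$

Then $\|\dot x\|\le b+(q-b)=q$ on $J$ and $x(t_{k+1})=p\in S$. After $n$ steps we have an admissible arc.

With the notation of step $k$, every $t\in J$ satisfies

$$
\|x(t)-p\|\le\delta,\qquad\operatorname{Haus}(S,C(t))\le\delta,\qquad\|x-y\|_t\le\delta . \tag{8}
$$

In particular, $d_{C(t)}(x(t))\le2\delta$. Let $z\in\mathcal H$ and $\eta:=\|z-x(t)\|$. Lemma 2.1, (8) and $\delta\le1$ give

$$
\langle\xi,z-x(t)\rangle\le\delta+d_S(z)+\frac2\rho(\eta+\delta)^2\le\Big(2+\frac4\rho\Big)\big(d_{C(t)}(z)+\eta^2+\delta\big),
$$

while (3) and (8) give

$$
\langle F(x)(t)-F(y)(t),z-x(t)\rangle\le\ell\delta\eta\le\ell(\eta^2+\delta).
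$$

Since $F(x)-\dot x=F(x)-F(y)+(q-b)\xi$ a.e. on $J$ and $0\le q-b\le q$, inequality (1) follows. □

**Claim 3.** *A uniform limit $x$ of the arcs $x_n$ is admissible and solves (4).*

*Proof of Claim 3.* The limit is admissible by fact (a), and $x(t)\in C(t)$ because $d_{C(t)}(x_n(t))\to0$. By (3), $F(x_n)\to F(x)$ uniformly.

For fixed $z$ we have $-\langle\dot x_n,z-x_n\rangle=\frac12\frac d{dt}\|z-x_n\|^2$. We integrate (1) for $x_n$ over $[t,s]$ and let $n\to\infty$. For all $z\in\mathcal H$ and all $t<s$, this gives

$$
\begin{aligned}
\tfrac12\|z-x(s)\|^2-\tfrac12\|z-x(t)\|^2&+\int_t^s\langle F(x)(\tau),z-x(\tau)\rangle\,d\tau\\
&\le\int_t^sm(\tau)\big(d_{C(\tau)}(z)+\|z-x(\tau)\|^2\big)\,d\tau .
\end{aligned}
$$

Let $t<T$ be a point of differentiability of $x$ and a Lebesgue point of $m$ and $F(x)$. Almost every $t$ has these properties, and they do not involve $z$. Divide by $s-t$ and let $s\downarrow t$. Since $x$ and $\tau\mapsto d_{C(\tau)}(z)$ are continuous, we obtain

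$$
\langle F(x)(t)-\dot x(t),z-x(t)\rangle\le m(t)\|z-x(t)\|^2\quad\text{for all }z\in C(t).
$$

By the definition of the normal cone, $F(x)(t)-\dot x(t)\in N_{C(t)}(x(t))$. □

By Claims 1 and 2, $(x_n)$ is a Cauchy sequence in $C(I;\mathcal H)$. By Claim 3 and (6), its limit solves (4) and satisfies both bounds.

Finally, any solution $x$ of (4) has $x(t)\in C(t)$ for all $t$, by continuity. Lemma 2.1 shows that it is a $(0,m_x)$-solution, with the integrable weight $m_x:=(1+2/\rho)\|F(x)-\dot x\|$. Two solutions $x,y$ are therefore both $(0,m_x+m_y)$-solutions, and Claim 1 gives $x=y$. ∎

The proof of the main theorem is complete. The rest of this section compares its bounds with those printed in [12, Theorem 4.1]. The latter are the functions $\hat r,\hat q$ obtained from (5) when $\gamma$ is replaced by $2\alpha+2\kappa$, although the Gronwall lemma invoked there yields $2\alpha(t)+2\kappa t$.

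**Proposition 4.1.** *Fix $T>0$ and $\kappa\ge0$. The bounds $\|x\|\le\hat r$ and $\|\dot x\|\le\hat q$ hold for all data satisfying the hypotheses of Theorem 4.1 if and only if*

$$
\cosh(\sqrt\kappa\,T)\le e^{2\kappa T}. \tag{9}
$$

Condition (9) holds if $\kappa=0$, if $\kappa\ge1/4$, or if $T\le4$. It fails for $\kappa=1/16$ and $T=8$.

*Proof.* Put $\varphi(t):=\cosh(\sqrt\kappa\,t)$. For necessity, take $\mathcal H=C(t)=\mathbb R$, $f=0$, $\alpha=\beta=v=0$, $x_0=1$ and $\mathcal R(x)(t)=\kappa\int_0^tx$. The solution is $\varphi$, whereas $\hat r(t)=e^{2\kappa t}$.

For sufficiency, let $x$ solve (4). Let $t\in(0,T)$ be a point where $x$ and $v$ are differentiable and $\zeta:=F(x)(t)-\dot x(t)\in N_{C(t)}(x(t))$. Apply Lemma 2.1 with $z=x(s)$, for which $d_{C(t)}(z)\le|v(s)-v(t)|$. Dividing by $|s-t|$ and letting $s\to t$ from each side gives

$$
|\langle\zeta,\dot x(t)\rangle|\le\|\zeta\|\,|\dot v(t)|.
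$$

The components of $\dot x(t)$ and $F(x)(t)$ orthogonal to $\zeta$ coincide, so $\|\dot x(t)\|\le|\dot v(t)|+\|F(x)(t)\|$. By (2), the function $u(t):=\|x_0\|+\int_0^t\|\dot x\|$ therefore satisfies

$$
\|\dot x(t)\|=\dot u(t)\le\varepsilon(t)+\alpha(t)u(t)+\kappa\int_0^tu\quad\text{a.e.} \tag{10}
$$

Put $A(t):=\int_0^t\alpha$, $w:=e^{-A}u$ and $W(t):=\int_0^tw$. Since $A$ is nondecreasing, (10) gives $\dot w-\kappa W\le e^{-A}\varepsilon$. As $\varphi''=\kappa\varphi$,

$$
\frac d{ds}\big[\varphi(t-s)w(s)+\varphi'(t-s)W(s)\big]=\varphi(t-s)\big(\dot w(s)-\kappa W(s)\big).
$$

Integration over $[0,t]$ yields

$$
u(t)\le\|x_0\|e^{A(t)}\varphi(t)+\int_0^t\varepsilon(s)e^{A(t)-A(s)}\varphi(t-s)\,ds .
$$

The function $\log\varphi$ is convex and vanishes at $0$, so (9) implies $\varphi(t)\le e^{2\kappa t}$ on $I$. Hence $\|x\|\le u\le\hat r$, and (10) gives $\|\dot x\|\le\hat q$ a.e. ∎

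## 5 State-Dependent Sweeping Processes

We now let the moving set depend on the state:

$$
\dot x(t)\in-N_{C(t,x(t))}(x(t))+f(t,x(t))+\mathcal R(x)(t)\quad\text{for a.e. }t\in I,\qquad x(0)=x_0. \tag{11}
$$

In [12, Theorem 5.1], existence is derived from Schauder's theorem. We use instead the known semi-implicit form of the catching-up scheme (see, e.g., [16]).

The bounds printed in that theorem reduce to $\hat r,\hat q$ when $L=0$, so the example above refutes them too. We replace them by

$$
\begin{aligned}
r_L(t)&:=\|x_0\|\exp\Big(\int_0^t\frac{\gamma}{1-L}\Big)+\int_0^t\frac{\varepsilon(s)}{1-L}\exp\Big(\int_s^t\frac{\gamma}{1-L}\Big)ds,\\
q_L(t)&:=\frac1{1-L}\Big(\varepsilon(t)+2\alpha(t)r_L(t)+2\kappa\int_0^tr_L(s)\,ds\Big).
\end{aligned}
$$

**Theorem 5.1.** *Under $(\mathcal H^C_x)$, $(\mathcal H^f)$ and $(\mathcal H^{\mathcal R})$, and for each $x_0\in C(0,x_0)$, problem (11) has an absolutely continuous solution with $\|x\|\le r_L$ on $I$ and $\|\dot x\|\le q_L$ a.e.*

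*Proof.* Use the definitions in the proof of Theorem 4.1 with $r:=r_L$ and $q:=q_L$. In the definition of a $(\delta,m)$-solution $x$, read $C(t,x(t))$ for $C(t)$. We still have $q\le\dot r$, hence (6), and now

$$
q-b=|\dot v|+b+Lq .
$$

In the construction of Claim 2, take $S:=C(t_{k+1},x(t_k))$. The induction hypothesis becomes $x(t_k)\in C(t_k,x(t_{k-1}))$, with $t_{-1}:=0$. Since $\|x(t_k)-x(t_{k-1})\|\le\delta=\int_Jq$, we get

$$
d_S(a)\le\int_J(|\dot v|+b)+L\delta=\int_J(q-b)\le\delta .
$$

Moreover, for $t\in J$,

$$
\operatorname{Haus}\big(S,C(t,x(t))\big)\le\int_J|\dot v|+L\delta\le\delta .
$$

These estimates replace (7) and the middle inequality of (8), the only places where Claim 2 used the motion of $C$. We thus obtain admissible $(\delta_n,m)$-solutions $x_n$ for all large $n$.

Admissible arcs are equicontinuous. For each $t$, the distance from $x_n(t)$ to the relatively compact set $C(t,r(T)\mathbb B)\cap(r(T)+2)\mathbb B$ is at most $2\delta_n$, which tends to $0$. Hence $\{x_n(t)\}_n$ is relatively compact. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $x$.

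Finally,

$$
\big|d_{C(t,x_n(t))}(z)-d_{C(t,x(t))}(z)\big|\le L\|x_n-x\|_T\quad\text{for all }t\text{ and }z,
$$

and $t\mapsto d_{C(t,x(t))}(z)$ is continuous. The proof of Claim 3 therefore applies along this subsequence, with $C(t,x(t))$ in place of $C(t)$. It shows that $x$ is admissible and solves (11), and (6) gives $\|x\|\le r_L$. ∎
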